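# Endogenous Features in Harmony Theory: A Sublinear Competence Theorem for Large Sets of Observables

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Cost of Competence

A system that has recorded how often certain patterns occur must still decide how to fill in a partly observed state. The competence theorem of Smolensky (1986) addresses this in two steps. The maximum-entropy distribution with the recorded frequencies is proportional to $e^U$, where $U$ is a weighted sum of pattern indicators. The best completions under this distribution are then identified with those of a two-layer network that has one *knowledge atom* for each pattern. In this account, $M$ observable patterns cost $M$ hidden nodes.

Smolensky's framework also provides for *endogenous features*, lower-layer nodes that the environment never sets. His theorems assume that there are none, and he leaves their incorporation open. This paper incorporates them into the competence theorem and shows that they lower its cost.

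Let there be $N$ observed features and **any** set of $M$ patterns, with **any** real coefficients in $U$. Put $L=\log(16N/\log M)$, with logarithms to base 2. We construct a two-layer network with at most

$$125\,N^2\,M^{\,1-1/(20L^2)}$$

hidden nodes, counting atoms and endogenous features together, whose completions are exactly those of $U$. With the same number of nodes it reproduces the distribution itself to any prescribed relative accuracy.

The bound is at most $125M/N^3$ once $\log M\ge100\log^3N$. When $M\ge2^{N/c}$ for a fixed $c$, it saves a fixed power of $M$. By contrast, for every linearly independent set of patterns there are coefficients that require at least $(M-1)/(2(N+1)^2)$ atoms if endogenous features are forbidden. For large independent sets, the construction therefore improves on the worst-case size of every possible restricted Boltzmann machine.

### The Scope of the Result

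Our atoms have arbitrary real weights and thresholds, as in the later literature, whereas Smolensky's have a sign pattern and a single strength. We count nodes, and claim no saving in links or in annealing time. The result is asymptotic, and it gives no saving when $M$ is polynomial in $N$. Earlier constructions can also be smaller when all patterns are short or when $M$ exceeds $2^{N/2}$. For unrestricted patterns with $M\le2^{N/2}$, we know of no earlier bound that is sublinear in $M$. We do not show that our exponent is optimal.

### Structure of the Paper

Section 1 develops the construction informally, as a sequence of numbered points. Section 2 describes the networks, the three theorems, and an application. The Appendix discusses earlier work and gives self-contained definitions, statements, and proofs.

## SECTION 1: SHARED FEATURES AND SELF-CHECKING

### KNOWLEDGE IN THE LINKS

A network with $g$ hidden nodes can have on the order of $g^2$ links, so it has room for many more than $g$ coefficients. The difficulty is to make each coefficient contribute exactly when its pattern is present, although no node detects that pattern.

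Harmony is a quadratic function of the nodes. Large quadratic penalties can force the hidden nodes to take values computed from the observed state. Any further quadratic function of those values can then be added.

*Point 1. It suffices to compute a small set of bits of which every pattern indicator is a quadratic function.*

### A COMMON VOCABULARY

Suppose that we devote an endogenous feature to each product of at most $D$ observed bits. Every polynomial of degree at most $D$ then becomes a linear function of the features. If $D$ is a suitable fraction of $\log M$, there are far fewer than $M$ such products.

The indicator of a long pattern has high degree. It can, however, be guessed by a random polynomial of low degree. The guess equals 1 whenever the pattern is present, and it is very likely to equal 0 when the pattern is absent.

*Point 2. One vocabulary of short products supports a good linear guess for every pattern.*

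The chance of error is small enough that a large group of patterns is guessed correctly, all at once, with probability at least one half. There are only $2^N$ states.

*Point 3. Each group has a list of $N+1$ guesses such that, in every state, some guess on the list is right for the whole group.*

### DETECTING A WRONG GUESS

It may seem that finding the right guess requires examining every pattern. Let $P_\alpha$ be the guess for pattern $\alpha$, and let $v_\alpha$ count the features that contradict that pattern. The guess is wrong exactly when $v_\alpha$ and $P_\alpha$ are both nonzero. So the single number

$$\sum_{\alpha\text{ in the group}}v_\alpha P_\alpha^2$$

vanishes exactly when the whole group is right. We call it the *alarm*. It also has low degree.

*Point 4. The alarm is linear in the common vocabulary, so one test checks a whole group.*

A selector bit marks the first guess whose alarm vanishes. The group's contribution to $U$ is the sum, over its list, of a selector times a linear function of the vocabulary. This is quadratic, as Point 1 requires. The coefficients of $U$ enter only at this last step, so they are never rounded.

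*Point 5. Beyond the shared vocabulary, a group costs $O(N^2)$ nodes, and its contribution to $U$ is exact.*

## SECTION 2: HARMONY NETWORKS WITH ENDOGENOUS FEATURES

### KNOWLEDGE REPRESENTATION

The lower layer holds the observed, or *exogenous*, features $\mathbf r$ and the endogenous features $\mathbf f$. The upper layer holds the activations $\mathbf a$ of the atoms. The harmony is

$$H(\mathbf r,\mathbf f,\mathbf a)=\sum_j a_j\big(\mathbf w_j\cdot(\mathbf r,\mathbf f)-\theta_j\big).$$

Links run only between the layers, so each layer can be updated in parallel. An input fixes some exogenous features, and the network completes it by maximizing $H$ over all other nodes. The *size* of the network is the number of atoms plus the number of endogenous features.

### THE COMPETENCE, PRECISION, AND NECESSITY THEOREMS

#### The Competence Theorem

Points 1–5 give the main result.

> **Theorem 1: Competence.** For any $M$ patterns on $N$ features and any real coefficients, a network of size at most $125N^2M^{1-1/(20L^2)}$ has exactly the completions of $U$. At the same size, it can match the Gibbs distributions of $U$ at all temperatures in $(0,1]$ to any prescribed relative accuracy.

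The coefficients may have either sign. The original construction needs them to be nonnegative. To see this, take two features and the single pattern $(+,+)$ with a negative coefficient, so that the three other states tie as best completions of the empty input. Smolensky's harmony is then $\sigma a\big((r_1+r_2)/2-\kappa\big)$ with $0<\kappa<1$. For $\sigma\ge0$ it counts $(+,+)$ among the best states, and for $\sigma<0$ it selects $(-,-)$ alone.

#### The Precision Theorem

When the coefficients have few binary digits, it is enough to count the patterns present in certain groups. Counting can be done with modular arithmetic, which allows larger groups.

> **Theorem 2: Precision.** If the coefficients are $B$-bit integers, up to sign and a common scale, size $260BN^2M^{1-1/(10L)}$ suffices for the same conclusions.

#### The Necessity Theorem

The last theorem shows that the endogenous features are responsible for the saving, and it limits any further saving.

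> **Theorem 3: Necessity.** Suppose the $M$ pattern indicators are linearly independent. For some coefficients, a network without endogenous features needs at least $(M-1)/(2(N+1)^2)$ atoms to give the right completions. For some coefficients, any network whose maximized harmony is $U$ plus a constant has size at least $2\sqrt{M-1}-N-1$.

### AN APPLICATION: QUADRATIC FORMS OF SPARSE POLYNOMIALS

A *quadratization* expresses a function of binary variables as the maximum of a quadratic polynomial over auxiliary binary variables. (The usual convention uses a minimum; change signs.) A monomial is a pattern indicator, and $H$ is quadratic. Theorem 1 therefore quadratizes every real polynomial with $M$ nonconstant monomials in $N$ binary variables, using at most $125N^2M^{1-1/(20L^2)}$ auxiliary variables.

For example, take any $M=2^{N/4}$ monomials, so that $L=6$. Treating them one at a time uses at least one variable for each monomial of degree above two. The general bound for all functions, $O(2^{N/2})$, is here $O(M^2)$. Theorem 1 gives $O(N^2M^{719/720})$. For bounded integer coefficients, Theorem 2 gives $O(N^2M^{59/60})$.

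## CONCLUSIONS

Exact competence does not require a node for each observable. For every set of exponentially many observables, shared endogenous features and real-weighted atoms reduce the number of nodes by a power. For independent observables, no network without such features can do so for all coefficients.

Two questions remain. The worst-case exponent for representing $U$ exactly lies between $1/2$ and that of Theorem 1, and we have not determined it. Also, our endogenous features are designed from the set of observables, and we have not shown how they could be learned.

## APPENDIX: FORMAL STATEMENTS AND PROOFS

Three lines of work bear on these results. The first concerns networks without endogenous features, now called *restricted Boltzmann machines*. Younes (1996) represented hierarchical models with one hidden unit per interaction. Montúfar and Rauh (2017) let one unit control up to $N$ interactions, and obtained universal approximation with $O(2^N\log N/N)$ units. Reinhart and De les Coves (2026) separate deep from shallow machines on particular targets, under assumptions on complexity or on weights. The separation given by Theorems 1 and 3 is quantitatively smaller, but it is unconditional and applies to every large independent set of observables.

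The second line concerns *quadratization*, where hidden variables may interact. The penalty method goes back to Rosenberg (1975). Boros, Crama, and Rodríguez-Heck (2020) use binary expansions inside squared penalties, and need $O(\log w)$ variables per monomial of degree $w$. Anthony, Boros, Crama, and Gruber (2017) give $O(2^{N/2})$ variables for all functions, and $O(N^{w/2})$ for fixed degree $w$. Lemma 1 below is a routine use of these penalty techniques.

The third line is the *polynomial method*. Random polynomials for conjunctions are due to Beigel, Reingold, and Spielman (1991) and Tarui (1993), and nested random subsets appear in Aspnes, Beigel, Furst, and Rudich (1994). The order of the degree in Lemma 3 is due to Bhandari, Harsha, Molli, and Srinivasan (2018); we include a proof to obtain explicit bounds. Braverman (2010) accompanies such polynomials with circuits that flag their errors. Abboud, Williams, and Yu (2015) treat groups of vectors by one low-degree polynomial in their algorithm for orthogonal vectors. Theorem 2 adapts the counting method of Chan and Williams (2016), which combines small-bias sets (Naor & Naor, 1993) with arithmetic modulo a power of two.

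What we add is the use of the alarm and the selectors to turn random polynomials into an exact quadratic representation, valid for all real coefficients at once, with fewer variables than terms.

### Preliminary Definitions

**Notation.** Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$, and $\log$ is to base 2. For a statement $\mathcal S$, $\mathbf 1[\mathcal S]$ is 1 if it holds and 0 otherwise. A state $\mathbf r\in\{-1,+1\}^N$ is identified with $x\in\{0,1\}^N$ by $x_i=(1+r_i)/2$. The *degree* of a function of $x$ is that of its multilinear polynomial.

**Def.** A set $O$ of *observables* is given by $M\ge2$ distinct nonzero vectors $\mathbf k_\alpha\in\{-1,0,+1\}^N$. For $S\subseteq[N]$, put

$$u_\alpha(x)=\{i:(\mathbf k_\alpha)_i\,r_i=-1\},\qquad v_{\alpha,S}(x)=|u_\alpha(x)\cap S|,$$

and write $v_\alpha=v_{\alpha,[N]}$ and $\chi_\alpha=\mathbf 1[v_\alpha=0]$. Each $v_{\alpha,S}$ is an affine function of $x$ with integer coefficients. For $\lambda\in\mathbb R^O$, put

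$$U_\lambda=\sum_{\alpha\in O}\lambda_\alpha\chi_\alpha .$$

If some strictly positive distribution has prescribed expectations of the $\chi_\alpha$, then the maximum-entropy distribution with those expectations is proportional to $e^{U_\lambda}$ for some $\lambda$ (Jaynes, 1957; Smolensky, 1986, Theorem 1A). The theorems below concern $U_\lambda$ directly, so they apply to every such distribution.

**Def.** An *input* fixes the values of some, possibly none, of the $N$ features. Its *completions* are the states that agree with it. The *completion function* of a real function $U$ of the state assigns to each input the set of completions that maximize $U$.

**Def.** A *network* with $n$ endogenous features and $m$ atoms is a function

$$H(\mathbf r,\mathbf f,\mathbf a)=\sum_{j=1}^m a_j\big(\mathbf w_j\cdot(\mathbf r,\mathbf f)-\theta_j\big),\qquad \mathbf f\in\{-1,+1\}^n,\quad\mathbf a\in\{0,1\}^m,$$

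with real $\mathbf w_j$ and $\theta_j$. Its *size* is $n+m$, and $(\mathbf f,\mathbf a)$ is its *hidden state*. Its completion function is that of $H^*(\mathbf r)=\max_{\mathbf f,\mathbf a}H(\mathbf r,\mathbf f,\mathbf a)$.

**Def.** For $0<\varepsilon<1$, a network *$\varepsilon$-realizes* $U$ if both of the following hold.

- **A.** $H^*-U$ is constant. In particular, the two completion functions are equal.
- **B.** For every $T\in(0,1]$ and every input, condition the distributions proportional to $e^{H/T}$ and $e^{U/T}$ on that input. The probabilities they give to any completion then differ by a factor of at most $1+\varepsilon$.

**Def.** The parameters of $O$ are

$$\mu=\log M,\qquad L=\log\frac{16N}{\mu},\qquad D=\frac{0.4\,\mu}{L}.$$

Since $M\le3^N$, we have

$$\mu<1.6N,\qquad L>3.32,\qquad D<0.2N. \tag{1}$$

We also use $\log L\le0.54L$, which holds for all positive $L$.

### Networks With Endogenous Features

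> **Theorem 1: Competence.** For every set $O$ of observables there are $n$ and $m$ with
> $$n+m\le125\,N^2M^{1-1/(20L^2)}$$
> such that, for every $\lambda\in\mathbb R^O$ and $0<\varepsilon<1$, a network with $n$ endogenous features and $m$ atoms $\varepsilon$-realizes $U_\lambda$. For each $\mathbf r$, the maximizing hidden state is unique and does not depend on $\lambda$ or $\varepsilon$.

If $\mu\ge100\log^3N$, then $L\le\log N$, and the bound is at most $125M/N^3$. If $M\ge2^{N/c}$, then $L\le\log(16c)$. These are the two cases quoted in the Introduction.

> **Theorem 2: Precision.** Let $B\ge1$ be an integer. Suppose $\lambda_\alpha=\tau\nu_\alpha$, where $\tau$ is real and the $\nu_\alpha$ are integers with $|\nu_\alpha|<2^B$. For every $0<\varepsilon<1$, a network of size at most
> $$260\,BN^2M^{1-1/(10L)}$$
> $\varepsilon$-realizes $U_\lambda$.

### Limits on Size

Let $\rho$ be the dimension of the space of functions $U_\lambda$ modulo constants. If the $\chi_\alpha$ are linearly independent, then $\rho\ge M-1$.

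> **Theorem 3: Necessity.** Let $O$ be any set of observables.
>
> **A.** For some $\lambda$, every network without endogenous features that has the completion function of $U_\lambda$ has at least $\rho/(2(N+1)^2)$ atoms.
>
> **B.** For some $\lambda$, every network with $H^*-U_\lambda$ constant has size at least $2\sqrt\rho-N-1$.

### Proofs of the Theorems

**Def.** A *digit program* computes a vector of bits $y(x)$ in a finite sequence of steps. Step $i$ specifies a number $\beta_i$ and an affine function $E_i$, with integer coefficients, of $x$ and the bits of earlier steps. For every $x$, the value of $E_i$ on the computed bits must lie in $[0,2^{\beta_i})$. The step appends the binary digits $y_{i,0},\dots,y_{i,\beta_i-1}$ of that value. A function of $x$ is *available* if it is an affine function, with integer coefficients, of $x$ and the bits computed so far.

**Lemma 1.** Suppose a digit program computes $g$ bits, and $U(x)=Q(x,y(x))$ for a real polynomial $Q$ of degree at most 2. Then for every $0<\varepsilon<1$, a network with $g$ endogenous features and $N+g+1$ atoms $\varepsilon$-realizes $U$. Its maximizing hidden state is unique and depends only on $x$ and the program.

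*Proof of Lemma 1.* For arbitrary $y\in\{0,1\}^g$, put

$$\Phi(x,y)=\sum_i\Big(E_i(x,y)-\sum_{j<\beta_i}2^jy_{i,j}\Big)^2 .$$

Then $\Phi(x,y(x))=0$. If $y\ne y(x)$, consider the first step at which they differ. There $E_i$ has its computed value but the digits are wrong, so $\Phi(x,y)\ge1$.

Let $\Delta=(2g+N+1)\ln2+\ln(1/\varepsilon)$. Let $K=2\max|Q|+\Delta$, with the maximum over all binary arguments, and put $F=Q-K\Phi$. Then

$$F(x,y(x))=U(x),\qquad F(x,y)\le U(x)-\Delta\quad\text{for }y\ne y(x).$$

Write $b=(x,y)$. Since $b_i^2=b_i$, we can write $F(b)=F_0+\sum_{i,j}F_{ij}b_ib_j$. With $K'=\Delta+\sum_{i,j}|F_{ij}|$, define

$$H=\sum_{i=1}^{N+g}a_i\Big(\sum_jF_{ij}b_j+K'(2b_i-1)\Big)+a_0\Big(\Delta+K'\sum_{i=1}^{N+g}(1-b_i)\Big).$$

Each bracket is affine in $(\mathbf r,\mathbf f)=2b-1$, so this is a network.

For $i\ge1$, the bracket of $a_i$ is at least $\Delta$ when $b_i=1$, and at most $-\Delta$ when $b_i=0$. The bracket of $a_0$ is at least $\Delta$. For fixed $b$, the best activations are therefore $a_i=b_i$ and $a_0=1$, and any other choice loses at least $\Delta$. The best value is $F(b)+h$, where $h=\Delta+K'(N+g)-F_0$.

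Thus for each $x$, one hidden state has harmony $U(x)+h$, and all others have harmony at most $U(x)+h-\Delta$. This proves A and the last assertion. There are $2^{2g+N+1}$ hidden states, so for $0<T\le1$,

$$e^{(U(x)+h)/T}\le\sum_{\mathbf f,\mathbf a}e^{H/T}\le(1+\varepsilon)\,e^{(U(x)+h)/T}.$$

Normalizing over the completions of an input gives B. ∎

**Lemma 2.**

1. If $E$ is available and $0\le E\le2^\beta$, then $\beta+1$ further bits make $\mathbf 1[E=0]$ available.
2. At most $2NM$ bits make all the $\chi_\alpha$ available.
3. At most $2M^{0.62}$ bits make all integer-valued functions of degree at most $D$ available.

*Proof of Lemma 2.* For Part 1, expand $E+2^\beta-1$ into $\beta+1$ digits. The leading digit is 0 exactly when $E=0$.

For Part 2, apply Part 1 to each $v_\alpha$, with $\beta=N$.

For Part 3, compute the monomials $x^S=\prod_{i\in S}x_i$ with $2\le|S|\le D$ in order of degree. For $i\in S$ we have $x^S=\mathbf 1[2-x^{S\setminus\{i\}}-x_i=0]$, so each costs two bits. Since $0<D\le N$, their number is at most

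$$\sum_{i\le D}\binom Ni\le\Big(\frac ND\Big)^D\Big(1+\frac DN\Big)^N\le\Big(\frac{eN}D\Big)^D. \tag{2}$$

Now $eN/D=(5e/32)L2^L\le L2^L\le2^{1.54L}$. So (2) is at most $2^{0.616\mu}\le M^{0.62}$. Finally, by Möbius inversion, an integer-valued function on $\{0,1\}^N$ has integer multilinear coefficients. ∎

**Lemma 3.** Let $d$ and $J$ be integers with $1\le d\le N$ and $2^J\ge2eN/(d+1)$. Form a random chain $[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_J$ by retaining each element independently with probability $1/2$ at each step. Put

$$\varphi(v)=\prod_{i=1}^d\Big(1-\frac vi\Big),\qquad P_\alpha(x)=\prod_{j=0}^J\varphi\big(v_{\alpha,S_j}(x)\big).$$

Then $P_\alpha$ is integer-valued, has degree at most $d(J+1)$, and satisfies $|P_\alpha|\le\binom Nd^{J+1}$. If $\chi_\alpha(x)=1$, then $P_\alpha(x)=1$. If $\chi_\alpha(x)=0$, then $\Pr(P_\alpha(x)\ne0)\le2^{1-d}$.

*Proof of Lemma 3.* We have $\varphi(0)=1$, and $\varphi(v)=(-1)^d\binom{v-1}d$ for integers $v\ge1$. This gives everything but the last claim.

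Suppose $\chi_\alpha(x)=0$, and write $V_j=v_{\alpha,S_j}(x)$. The sequence $V_j$ is nonincreasing, and $V_0\ge1$. If $P_\alpha(x)\ne0$, the sequence avoids $\{1,\dots,d\}$. So either $V_J>d$, or some $j<J$ has $V_j>d$ and $V_{j+1}=0$.

The first event requires some $d+1$ elements to survive all $J$ steps. Its probability is at most

$$\binom N{d+1}2^{-J(d+1)}\le\Big(\frac{eN}{(d+1)2^J}\Big)^{d+1}\le2^{-d-1}.$$

For the second, condition on $V_j=v>d$. Then $V_{j+1}=0$ has probability $2^{-v}$, while $V_{j+1}\le d$ has probability $2^{-v}\sum_{i\le d}\binom vi\ge2^{d-v}$. Hence

$$\Pr(V_j>d,\ V_{j+1}=0)\le2^{-d}\Pr(V_j>d\ge V_{j+1}).$$

The events on the right are disjoint for different $j$. The second event therefore has probability at most $2^{-d}$. Adding the two bounds proves the claim. ∎

**Theorem 1.** Put $\delta=\mu/(20L^2)$ and $M'=M2^{-\delta}=M^{1-1/(20L^2)}$. By (1), $\delta\le N$ and $M'\ge M^{0.62}\ge1$. We give a digit program, depending only on $O$, with $g\le62N^2M'$ bits, such that every $\chi_\alpha$ is a polynomial of degree at most 2 in $(x,y(x))$. The theorem then follows from Lemma 1, since $2g+N+1\le125N^2M'$.

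If $\delta<2$, Part 2 of Lemma 2 suffices, because $2NM\le8NM'$. So assume $\delta\ge2$, and set

$$d=\lfloor\delta\rfloor,\qquad J=\lceil\log(2eN/\delta)\rceil,\qquad s=2^{d-2}.$$

These satisfy the hypotheses of Lemma 3. Since $N/\delta=\tfrac54L^22^L$,

$$J+1\le\log(8eN/\delta)=L+2\log L+\log(10e)\le3.52L. \tag{3}$$

*The guesses.* Partition $O$ into $\lceil M/s\rceil\le9M'$ groups of at most $s$ members. Fix a group $G$ and a state $x$. By Lemma 3, the probability that a random chain gives $P_\alpha(x)\ne\chi_\alpha(x)$ for some $\alpha\in G$ is at most $s2^{1-d}=1/2$.

Take $N+1$ independent chains. The probability that all of them fail at some common state is at most $2^N2^{-N-1}<1$. We can therefore fix polynomials $P_{\alpha,t}$, for $\alpha\in G$ and $1\le t\le N+1$, such that

$$\text{for every }x\text{ there is a }t\text{ with }P_{\alpha,t}(x)=\chi_\alpha(x)\text{ for all }\alpha\in G. \tag{4}$$

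Do this for each group.

*The alarms.* Put

$$A_{G,t}=\sum_{\alpha\in G}v_\alpha P_{\alpha,t}^2 .$$

Every summand is a nonnegative integer. If $v_\alpha(x)=0$, the summand vanishes and $P_{\alpha,t}(x)=1=\chi_\alpha(x)$. If $v_\alpha(x)>0$, it vanishes exactly when $P_{\alpha,t}(x)=0=\chi_\alpha(x)$. Thus

$$A_{G,t}(x)=0\iff P_{\alpha,t}(x)=\chi_\alpha(x)\text{ for all }\alpha\in G. \tag{5}$$

By (3), the degree of $A_{G,t}$ is at most

$$2d(J+1)+1\le7.04\,\delta L+1\le8\delta L=D.$$

The same bound holds for the $P_{\alpha,t}$. Begin the program with Part 3 of Lemma 2. All the $P_{\alpha,t}$ and $A_{G,t}$ are then available.

To bound the alarms, apply (2) with $\delta$ in place of $D$, and then (3). This gives $\log\binom Nd\le\delta\log(eN/\delta)\le3.52\,\delta L$, so

$$2(J+1)\log\binom Nd\le24.8\,\delta L^2=1.24\mu\le2N.$$

Consequently $A_{G,t}+1\le sN2^{2N}+1\le2^{4N}$.

*The selectors.* For each $G$ and for $t=1,\dots,N+1$ in turn, define

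$$z_{G,t}=\mathbf 1\Big[A_{G,t}+\sum_{t'<t}z_{G,t'}=0\Big].$$

This is 1 for the first $t$ with $A_{G,t}(x)=0$, and 0 for every other $t$. Such a $t$ exists by (4) and (5). The quantity tested lies in $[0,2^{4N}]$, so by Part 1 of Lemma 2 each selector becomes available at a cost of $4N+1$ bits.

By (5), for every $\alpha\in G$ and every $x$,

$$\chi_\alpha(x)=\sum_{t=1}^{N+1}z_{G,t}(x)\,P_{\alpha,t}(x).$$

Both factors of each product are available. The right side is therefore a polynomial of degree at most 2 in $(x,y(x))$. As $N\ge2$, the number of bits is

$$g\le2M^{0.62}+9M'(N+1)(4N+1)\le62N^2M'.\qquad∎$$

**Theorem 2.** Now put $\delta=\mu/(10L)$ and $M'=M2^{-\delta}=M^{1-1/(10L)}$. Then $D=4\delta$ and $M'\ge M^{0.62}$. By Lemma 1, it suffices to make $\sum_\alpha\nu_\alpha\chi_\alpha$ available with at most $128BN^2M'$ bits.

If $\delta<\log N+6$, use Part 2 of Lemma 2, since $2NM\le128N^2M'$. Otherwise set

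$$k=\lfloor\delta\rfloor,\qquad s=2^k,\qquad q=2k+\lceil\log N\rceil+5,\qquad\ell=q+k+1.$$

Then $\ell-1\le3\delta+\log N+6\le D$, and $N>D\ge28$. Begin the program with Part 3 of Lemma 2.

*A list of small bias.* Choose a list $\mathcal Z$ of $2^q$ independent uniform subsets of $[N]$. For a fixed nonempty $u\subseteq[N]$, Hoeffding's inequality shows that

$$\Big|\sum_{S\in\mathcal Z}(-1)^{|u\cap S|}\Big|\le\frac{2^q}{4s} \tag{6}$$

fails with probability at most $2\exp(-2^q/(32s^2))\le2e^{-N}$. Since $2^{N+1}e^{-N}<1$, we can fix a list for which (6) holds for all nonempty $u$.

*Counting one set.* Let $G\subseteq O$ have at most $s$ members, and put

$$C_G=\sum_{\alpha\in G}\chi_\alpha,\qquad W=\sum_{\alpha\in G}\sum_{S\in\mathcal Z}(-1)^{v_{\alpha,S}}.$$

An observable that is present contributes $2^q$ to $W$. An absent one contributes at most $2^q/(4s)$ in absolute value. So $|W-2^qC_G|\le2^{q-2}$, and

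$$2^qC_G\le W+2^{q-1}<2^q(C_G+1)\le2^\ell. \tag{7}$$

Expanding $(-1)^v=(1-2)^v$ shows that $W$ is congruent modulo $2^\ell$ to

$$R=\sum_{\alpha\in G}\sum_{S\in\mathcal Z}\sum_{j=0}^{\ell-1}(-2)^j\binom{v_{\alpha,S}}j.$$

The function $R$ is integer-valued and has degree at most $\ell-1\le D$, so it is available. Also $|R|\le2^{\ell-1}3^N$. Hence

$$E=R+2^{q-1}+2^{\ell+2N}$$

lies in $[0,2^{\ell+2N+1})$. Expand it in one step, at a cost of $\ell+2N+1\le4N$ bits. Since $E\equiv W+2^{q-1}\pmod{2^\ell}$, (7) shows that its digits in positions $q,\dots,\ell-1$ are the binary digits of $C_G$. Thus $C_G$ is available.

*Assembling the sum.* Partition $O$ into $\lceil M/s\rceil\le3M'$ groups of at most $s$ members. For each group, each sign, and each $0\le j<B$, count as above the members whose $\nu_\alpha$ has that sign and for which digit $j$ of $|\nu_\alpha|$ is 1. Adding these counts with multipliers $\pm2^j$ gives $\sum_\alpha\nu_\alpha\chi_\alpha$. The number of bits is at most $2M^{0.62}+24BNM'\le128BN^2M'$. ∎

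**Theorem 3.** *Part A.* For states $\mathbf r,\mathbf r'$ that differ in one feature, consider the functional $U\mapsto U(\mathbf r)-U(\mathbf r')$. These functionals vanish together only on constants. So they span the dual of the space of the $U_\lambda$ modulo constants. Choose $\rho$ of them that form a basis. As $\lambda$ varies, they take all $2^\rho$ patterns of nonzero signs. The completion function determines each sign, through the input whose only completions are $\mathbf r$ and $\mathbf r'$.

A network with $m$ atoms and no endogenous features has

$$H^*(\mathbf r)=\sum_{j=1}^m(\mathbf w_j\cdot\mathbf r-\theta_j)\,\mathbf 1[\mathbf w_j\cdot\mathbf r>\theta_j].$$

We use the standard count of regions cut out by hyperplanes (see Cover, 1965): $p$ linear functions on $\mathbb R^k$ take at most $\sum_{i\le k}\binom pi\le(p+1)^k$ patterns of nonzero signs.

The set $\{\mathbf r:\mathbf w\cdot\mathbf r>\theta\}$ is unchanged when $\theta$ is raised slightly to remove ties. So there are at most $(2^N+1)^{N+1}$ such sets. Once the $m$ sets are fixed, the $\rho$ chosen differences of $H^*$ are linear in the $m(N+1)$ parameters. As $\rho+1\le2^N$, the networks with at most $m$ atoms produce at most

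$$(2^N+1)^{m(N+1)}(\rho+1)^{m(N+1)}\le2^{2m(N+1)^2}$$

patterns of nonzero signs. Take $m$ to be the largest integer strictly below $\rho/(2(N+1)^2)$. Then some pattern is missed, and any $\lambda$ with that pattern proves Part A.

*Part B.* Fix $n$, $m$, and a choice of hidden state for each $\mathbf r$. For networks in which these choices are maximizing, $H^*$ is linear in the $m(N+n+1)$ parameters. The functions $H^*$ of all networks with $m(N+n+1)<\rho$ therefore lie, modulo constants, in countably many subspaces of dimension less than $\rho$. These cannot cover a real vector space of dimension $\rho$. So some $\lambda$ requires $m(N+n+1)\ge\rho$, and then $m+(N+n+1)\ge2\sqrt\rho$. ∎

## REFERENCES

Abboud, A., Williams, R., & Yu, H. (2015). More applications of the polynomial method to algorithm design. *Proceedings of SODA*.

Anthony, M., Boros, E., Crama, Y., & Gruber, A. (2017). Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming, 162*.

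Aspnes, J., Beigel, R., Furst, M., & Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica, 14*.

Beigel, R., Reingold, N., & Spielman, D. (1991). The perceptron strikes back. *Proceedings of the Sixth Structure in Complexity Theory Conference*.

Bhandari, S., Harsha, P., Molli, T., & Srinivasan, S. (2018). On the probabilistic degree of OR over the reals. *Proceedings of FSTTCS*. arXiv:1812.01982.

Boros, E., Crama, Y., & Rodríguez-Heck, E. (2020). Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization, 39*.

Braverman, M. (2010). Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM, 57*.

Chan, T. M., & Williams, R. (2016). Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. *Proceedings of SODA*.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers, 14*.

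Jaynes, E. T. (1957). Information theory and statistical mechanics. *Physical Review, 106*.

Montúfar, G., & Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. *International Journal of Approximate Reasoning, 88*. arXiv:1508.03606.

Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing, 22*.

Reinhart, T., & De les Coves, G. (2026). Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.

Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle, 17*.

Smolensky, P. (1986). Information processing in dynamical systems: Foundations of harmony theory. In D. E. Rumelhart & J. L. McClelland (Eds.), *Parallel distributed processing* (Vol. 1, Chapter 6). MIT Press.

Tarui, J. (1993). Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science, 113*.

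Younes, L. (1996). Synchronous Boltzmann machines can be universal approximators. *Applied Mathematics Letters, 9*.
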